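# A short proof of the SP-partition facet theorem for survivable networks with low connectivity requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the edge survivable network design polytope for connectivity types in {0, 1, 2, 3}. Almathkour, Magnouche, Mahjoub and Taktak gave sufficient conditions for an SP-partition inequality whose parts have connectivity 1 or 3 to define a facet. We give a short direct proof under weaker conditions, leaving out only a two-part case in which the inequality is an equation of the polytope. The proof uses a cycle and a tree to write down one tight solution per edge. We also show that their sufficient conditions for F-partition inequalities never yield a facet when there are five or more parts. We prove a replacement for a strengthened inequality, for pairwise adjacent and sufficiently connected parts, when an odd number, at least three, of the noncentral parts have connectivity 2.

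*Keywords:* survivable networks; series–parallel graph; valid inequality; facet; polytope

## 1. Introduction

A communication network should keep its important sites connected when a few links fail. Cheap networks of this kind are usually computed by cutting plane methods, so it is useful to know which valid inequalities define facets. This paper simplifies the proof of one such result.

### 1.1. The survivable network design problem

Each node $v$ of a graph $G=(V,E)$ is given a *connectivity type* $r(v)\in\{0,1,2,3\}$. A set $X\subseteq E$ is a *solution* if it contains $\min\{r(s),r(t)\}$ edge-disjoint paths between any two distinct nodes $s,t$. The *edge survivable network design problem* (ESNDP) asks for a solution of least weight.

### 1.2. Our contributions

Almathkour et al. (2025), hereafter AMMT, state two theorems that produce facets: their Theorem 3, on SP-partition inequalities, and their Theorem 5, on F-partition inequalities. We take the first as their main theorem, since the second is false as stated (Proposition 3).

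Their proof of Theorem 3 quotes the validity of the inequality and obtains the dimension of the polytope from its essential edges. It uses the series–parallel structure to restrict where edges can lie. It then determines the coefficients of an unknown facet by separate exchanges for each kind of edge. The feasibility of the exchanged sets is left to the reader.

Our proof rests on one observation: *a cycle and an edge-disjoint tree through the same two nodes join them by three edge-disjoint paths.* This gives one tight solution for each edge, and these solutions are affinely independent by inspection. We need no unknown coefficients, no separate dimension argument, and no analysis of where the edges between parts lie. The series–parallel hypothesis is used only for validity, which we also prove. The resulting theorem is more general, as the parts of connectivity 1 need not be consecutive.

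### 1.3. Literature review and related works

Kerivin and Mahjoub (2005) survey the polyhedral approach. SP-partition inequalities originate with Chopra (1994), who treated outerplanar graphs with a uniform odd requirement. Didi Biha and Mahjoub (1996) extended them to series–parallel graphs, and Kerivin (2000) to nonuniform types. Bendali et al. (2010) give facet conditions in the uniform case. We know of no proof of the nonuniform facet theorem other than that of AMMT.

Our validity proof is the usual series–parallel induction and is not claimed as new. The solutions in the first two lines of (3) below are essentially the sets $S_1,S_2,S_3,S_5$ of AMMT. What we add is Lemma 1, the uniform treatment of all other edges, and the direct count of dimensions.

F-partition inequalities are due to Mahjoub (1994). The strengthened inequality (4) is of the kind known as lifted cover inequalities (Grötschel et al., 1992, 1995; Stoer, 1992), and we claim no novelty for it. Its facet proof adapts the familiar argument for the odd-set facets of the matching polytope (see Pulleyblank and Edmonds, 1974).

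### 1.4. Organization of the paper

Section 2 recalls the polytope. Section 3.1 contains the whole proof of the main theorem. Section 3.2 and Appendix A treat F-partition inequalities and are not needed for that proof. Section 4 concludes.

### 1.5. Notations

Graphs are finite and loopless. Parallel edges are allowed, and two parallel edges form a cycle. For $\emptyset\ne W\subsetneq V$, the *cut* $\delta(W)$ consists of the edges between the *shores* $W$ and $V\setminus W$. We say that $W$ *splits* a set that meets both shores. A graph is *$k$-edge connected* if every cut has at least $k$ edges.

We write $G(U)$ for the subgraph induced by $U$, and $[U,U']$ for the set of edges between $U$ and $U'$. For a partition $\pi$ of $V$, let $\delta(\pi)$ be the set of edges between different parts, and let $I=E\setminus\delta(\pi)$. The graph $G_\pi$ has the parts as nodes and $\delta(\pi)$ as edges. The incidence vector of $X\subseteq E$ is $x^X$, and $x(D)=\sum_{e\in D}x(e)$. Adding and deleting an edge are written $X+e$ and $X-e$.

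A series–parallel graph has no $K_4$ minor. We use this through the following classical fact (Dirac, 1952): *every nonempty graph without a $K_4$ minor has a node with at most two distinct neighbors.*

## 2. Formulation and associated polytope

Put $r(W)=\max_{v\in W}r(v)$ and $con(W)=\min\{r(W),r(V\setminus W)\}$. By the theorem of Menger (1927), $X$ is a solution if and only if

$$|X\cap\delta(W)|\ge con(W)\qquad\text{for all }\emptyset\ne W\subsetneq V. \tag{1}$$

Every superset of a solution is a solution. The polytope ESNDP($G$) is the convex hull of the incidence vectors of the solutions. A solution is *tight* for an inequality if its incidence vector satisfies it with equality.

## 3. Valid inequalities and facets

### 3.1. SP-partition inequalities

Throughout this subsection, $\pi=(V_1,\dots,V_p)$ is a partition with $con(V_i)=3$ for $i\le q$ and $con(V_i)=1$ for $i>q$, where $1\le q\le p$. Call the first $q$ parts *heavy* and the others *light*. There are nodes of type 3 both inside and outside $V_1$. Hence $q\ge2$, and $r(V_i)=1$ for every light part. The *SP-partition inequality* is

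$$x(\delta(\pi))\ge p+q-1. \tag{2}$$

**Proposition 1** (Kerivin, 2000). *If $G_\pi$ is series–parallel, then (2) is valid for* ESNDP($G$).

*Proof.* Let $X$ be a solution. The edges of $X\cap\delta(\pi)$ form a connected spanning subgraph of $G_\pi$. We contract edges of this subgraph, discarding loops.

While a light node remains, contract an edge between a light node and a heavy node, and call the new node heavy. This removes at least $p-q$ edges. By (1), the resulting graph on $q$ nodes is 3-edge connected. It has no $K_4$ minor, and further contractions preserve both properties.

While more than two nodes remain, take a node with at most two neighbors. Its degree is at least 3, so two of its edges are parallel. Contracting one of them removes both. The last two nodes are joined by at least three edges. Hence

$$|X\cap\delta(\pi)|\ge(p-q)+2(q-2)+3=p+q-1.\qquad\square$$

The next lemma supplies all the solutions that we need.

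**Lemma 1.** *Suppose that the heavy parts induce 4-edge connected graphs and the light parts induce 2-edge connected graphs. Let $Z$ be a cycle and $T$ a tree of $G_\pi$ with no common edge. Suppose that one of them passes through all the parts, and the other through exactly the heavy parts. If $J$ is $I$ with at most one edge deleted, then $X=J\cup Z\cup T$ is a solution that is tight for (2).*

*Proof.* We have $|Z|+|T|=p+q-1$. The set $J$ keeps every heavy part 3-edge connected and every light part connected. Thus $(V,X)$ is connected, and it suffices to find three edges of $X$ in each cut $\delta(W)$ with $con(W)\ge2$.

If $W$ splits a heavy part, then $J$ provides them. Otherwise each shore, having a node of type at least 2, contains a whole heavy part. These two parts are joined in $G_\pi$ by three edge-disjoint paths, two in $Z$ and one in $T$. No light part lies on two of these paths, so they stay edge-disjoint when routed through the light parts along $J$. As no heavy part is split, each path has an edge in $\delta(W)$. $\square$

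**Theorem 1.** *Suppose that*

- (a) *$G(V_i)$ is 4-edge connected for $i\le q$ and 2-edge connected for $i>q$;*
- (b) *$G_\pi$ has edge-disjoint cycles $C$ and $C'$, where $C$ passes through all the parts and $C'$ through exactly the heavy parts;*
- (c) *$G_\pi$ is series–parallel.*

*Then* ESNDP($G$) *is full dimensional, and (2) defines a facet of it.*

*Proof.* Let $K=I\cup C\cup C'$ and fix $g\in C$. For $e\notin K$, let $T_e\subseteq C+e$ be a spanning tree of $G_\pi$ containing $e$. For every $e\in E$, put

$$X_e=\begin{cases}K-e&\text{if }e\in C\cup C',\\ K-g-e&\text{if }e\in I,\\ I\cup C'\cup T_e&\text{if }e\notin K.\end{cases} \tag{3}$$

By Lemma 1, each $X_e$ is a tight solution. So $K\supseteq X_g$ is a solution too.

In the first line of (3), $X_e$ differs from $K$ only in $e$. In the other two lines, it differs from $K$ only in $e$ and in edges of $C$. Hence, if we list the edges of $C$ first, the vectors $x^{X_e}-x^K$ form a triangular matrix with diagonal entries $\pm1$.

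Thus $x^K$ and the $|E|$ points $x^{X_e}$ are affinely independent, and the polytope has dimension $|E|$. Inequality (2) is valid by Proposition 1 and holds with equality at all the points $x^{X_e}$. It therefore defines a facet. $\square$

It remains to check that the hypotheses of AMMT provide the two cycles.

**Corollary 1** (AMMT, Theorem 3). *With $V_{p+1}=V_1$, suppose that*

1. *$G(V_i)$ is 4-edge connected for $i\le q$ and 2-edge connected for $i>q$;*
2. *$|[V_i,V_{i+1}]|\ge2$ for $i<q$, $|[V_i,V_{i+1}]|\ge1$ for $q\le i\le p$, and $|[V_1,V_q]|\ge1$;*
3. *$G_\pi$ is series–parallel;*
4. *in $G_\pi$, the nodes $V_1,\dots,V_q$ induce a 3-edge connected graph, and $V_q,\dots,V_p,V_1$ induce a 2-edge connected graph.*

*Then (2) defines a facet of* ESNDP($G$), *unless $p=q=2$ and $|\delta(\pi)|=3$.*

*Proof.* We need edge-disjoint cycles $C=V_1\cdots V_pV_1$ and $C'=V_1\cdots V_qV_1$. If $3\le q<p$, Condition 2 gives all their edges. If $3\le q=p$, we also need a second edge in $[V_p,V_1]$, and if $2=q<p$, a third edge in $[V_1,V_2]$. Condition 4 gives these. If $p=q=2$, Condition 4 and $|\delta(\pi)|\ne3$ give the four edges needed. Now apply Theorem 1. $\square$

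**Remark 1.** The exception is necessary. In that case every solution contains all three edges of $\delta(\pi)$, so (2) is an equation on the whole polytope. AMMT exclude it tacitly, since their proof starts from the assertion that no edge belongs to every solution.

### 3.2. F-partition inequalities

Now let $\pi=(V_0,V_1,\dots,V_p)$ be a partition with central part $V_0$ and with $con(V_i)\ge1$ for $i\ge1$. Let $p_k$ be the number of indices $i\ge1$ with $con(V_i)=k$, and suppose that $p_2$ is odd. Put $R=\{i\ge1: con(V_i)\ge2\}$, and call the parts $V_j$ with $j\ge1$, $j\notin R$ *light*. As $R\neq\emptyset$, light parts again have $r(V_j)=1$.

Suppose that an edge $f_i\in[V_0,V_i]$ is given for each $i\in R$, and let $F=\{f_i:i\in R\}$. Consider the inequality

$$x(\delta(\pi)\setminus F)\ge p_1+p_3+\frac{p_2+1}{2}. \tag{4}$$

**Proposition 2.** *Inequality (4) is valid for* ESNDP($G$).

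*Proof.* Let $X$ be a solution. While light parts remain, (1) gives an edge of $X$ leaving their union. Merge the light part at one end of this edge into the part at its other end. In total, this turns at least $p_1$ edges of $X\cap\delta(\pi)\setminus F$ into internal edges.

For $i\in R$, the enlarged part $V_i$ has gained only nodes of type at most 1, so its connectivity is unchanged. Its cut thus contains at least $con(V_i)-1$ edges of $X\setminus F$. These numbers sum to the odd integer $p_2+2p_3$, and no edge is counted more than twice. This gives $p_3+(p_2+1)/2$ further edges. $\square$

Theorem 5 of AMMT concerns the case in which $V_1$ is the only light part and an edge $f_1\in[V_0,V_1]$ is also removed from the left-hand side. It asserts that

$$x\big(\delta(\pi)\setminus(F+f_1)\big)\ge p_3+\frac{p_2+1}{2} \tag{5}$$

defines a facet. Its hypotheses include all those of the next proposition except $p\ge4$.

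**Proposition 3.** *Suppose that $V_1$ is the only light part, $G(V_1)$ is connected, all other parts induce 3-edge connected graphs, and every two parts are adjacent. If $p\ge4$, then (5) does not define a facet of* ESNDP($G$).

*Proof.* Inequality (5) is the sum of (4) and $-x(f_1)\ge-1$. So its face lies in the face $\Phi$ given by $x(f_1)=1$.

The graph $G(V\setminus V_1)$ is 3-edge connected, because it consists of $p\ge4$ pairwise adjacent 3-edge connected parts. Also, $G-f_1$ is connected and $r(V_1)=1$. Hence $E-f_1$ is a solution, and $\Phi$ is a proper face.

The point $x^E$ belongs to $\Phi$. It is not tight for (5), since there the left-hand side is at least $\binom p2$, whereas the right-hand side is at most $p-1$. So the face of (5) is strictly contained in a proper face. $\square$

A small example is $K_5$, partitioned into single nodes of types $2,1,2,2,2$. The proof in AMMT fails at the set called $S_3'$ there, which is asserted to be a tight solution avoiding $f_1$. No such solution exists.

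A facet is recovered by using (4) in place of (5). The following theorem allows any number of light parts. Unlike the statement in AMMT, it assumes $p_2\ge3$, and its conditions inside the parts are different.

**Theorem 2.** *Suppose that $p_2\ge3$ is odd, every two parts are adjacent, $G(V_0)$ is 4-edge connected, and $G(V_i)$ is $(r(V_i)+1)$-edge connected for $i\ge1$. Then (4) defines a facet of* ESNDP($G$).

*Proof.* See Appendix A.1. $\square$

## 4. Concluding remarks

The facet of Theorem 1 is explained by two edge-disjoint cycles: keep one of them and replace the other by a tree on the same nodes. The series–parallel hypothesis enters only through Proposition 1. Hence, under Conditions (a) and (b) alone, inequality (2) defines a facet whenever it is valid. We have not examined the necessary conditions, reduction operations or algorithms of AMMT.

## Appendix A

### A.1. Proof of Theorem 2

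Write $i$ for the node $V_i$ of $G_\pi$, and put $c_i=con(V_i)$. Call $S\subseteq\delta(\pi)$ *good* if, for every $i\ge1$, it contains $c_i$ paths from $i$ to $0$ with no edge or internal node in common.

**Claim A1.** *If $S$ is good and $J$ is $I$ with at most one edge deleted, then $J\cup S$ is a solution.*

*Proof.* We check (1). If $W$ splits $V_0$, then $J$ has three edges in $\delta(W)$. Otherwise, exchanging the shores if necessary, assume that $W\cap V_0=\emptyset$. Let $V_i$ contain a node of $W$ of type $r(W)$.

If $W$ splits $V_i$, then $J$ has at least $r(V_i)\ge con(W)$ edges in $\delta(W)$. If not, then $V_i\subseteq W$ and $c_i\ge con(W)$. Route the $c_i$ paths from $i$ to $0$ through their internal parts along $J$. They stay edge-disjoint, and each meets $\delta(W)$. $\square$

We recognize good sets as follows. Suppose that every $i\ge1$ has degree at least $c_i$ in $S$, and that deleting node $0$ leaves a forest whose leaves are all joined to $0$ in $S$. Then $S$ is good. Indeed, each edge at $i$ either ends at $0$, or can be continued in the forest away from $i$ to a leaf and from there to $0$.

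Fix $h_j\in[V_0,V_j]$ for each light $j$, and let $B$ consist of these edges and $F$. Given $v\in R$ and $e,e'\in\delta(V_v)\setminus F$, build a union $M$ of disjoint paths on $R$:

- If $c_v=2$, leave $v$ isolated. If $c_v=3$, join $v$ to a node $u\in R$ with $c_u=2$ that is not an end of $e$ or $e'$. Such a node exists because $p_2\ge3$.
- Pair off the remaining $p_2-1\ge2$ nodes of connectivity 2. Join one pair by a path through all remaining nodes of connectivity 3, and each other pair by an edge.

In $M$, node $v$ has degree $c_v-2$ and every other $i\in R$ has degree $c_i-1$. Hence $|M|=p_3+(p_2-1)/2$. Both $(B\cup M)+e$ and $(B\cup M)+e'$ satisfy the forest criterion. By Claim A1, they give solutions that are tight for (4).

Let $bx=\beta$ be any equation satisfied by all tight solutions. By Claim A1, any edge of $I$ can be deleted from the solutions just found, so $b=0$ on $I$. Comparing the two sets above gives $b(e)=b(e')$. Since any two nodes of $R$ are adjacent, $b$ takes a single value $\rho$ on all edges of $\delta(\pi)\setminus F$ that meet $R$.

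Next, given $w\in R$, choose $v\in R\setminus\{w\}$ with $c_v=2$, take $e=e'\in[V_v,V_w]$, and let $S=(B\cup M)+e$. Node $w$ has degree $c_w\ge2$ in the forest $M+e$, so $S-f_w$ still satisfies the criterion. Hence $b(f_w)=0$.

In the same set $S$, every light node $j$ has degree 1. So $S$ stays good when $h_j$ is replaced by any other edge of $\delta(V_j)$. Thus $b$ is constant on $\delta(V_j)$, and its value there is $\rho$ because $j$ is adjacent to $R$.

Therefore $b=\rho$ on $\delta(\pi)\setminus F$ and $b=0$ elsewhere. It follows that the tight solutions affinely span the hyperplane of (4). Finally, $S$ contains only one edge of $\delta(V_v)\setminus F$, a set with at least two edges, so the solution $E$ is not tight. Hence (4) defines a facet. $\square$
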